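\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\I#1{{\mathbf{1}}_{#1}}
\title{An Optimal Inequality for Monotone Self-Bounding Functions of Independent Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\begin{abstract}
We find the largest possible lower and upper tail probabilities of a monotone self-bounding function of $n$ independent random variables, for every $n$, every mean and every integer threshold.
The worst cases are shifted and truncated binomial random variables.
As an application, we obtain the optimal form of McDiarmid's inequality for functions with differences bounded by one, for every $n$ and every real deviation.
\end{abstract}

\section{Introduction}
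Hoeffding~\cite{Hoeffding} bounded the tails of a sum $S$ of $n$ independent $[0,1]$-valued random variables in terms of $n$ and $\E S$.
Bentkus~\cite{Bentkus04} obtained bounds within a constant factor of the binomial tails, and Dance~\cite{Dance} found the exact maximum of $\P(S\le1)$.
Exact bounds have recently been found for sums with prescribed individual means~\cite{Ling} and for adapted sums~\cite{Storopoli}.
However, the quantities met in learning and stochastic optimization are often optimal values rather than sums.
Here we solve the extremal problem for a standard class of such nonlinear functions.

Let $X_1,\dots,X_n$ be independent, with values in Borel sets $\Omega_i\subseteq\mathbb{R}$.
Let $f:\prod_i\Omega_i\to[0,\infty)$ be Borel and non-decreasing in each variable, and let $f_i$ be the infimum of $f$ over its $i$th variable.
We call $Z=f(X_1,\dots,X_n)$ \emph{monotone self-bounding} if
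\begin{align*}
f-f_i\le 1\ \text{ for all $i$}\qquad\text{and}\qquad \sum_{i=1}^n(f-f_i)\le f .
\end{align*}
For instance, if $X_i\in[0,1]$ and $\emptyset\ne A\subseteq[0,1]^n$, then $\sup_{a\in A}\sum_i a_iX_i$ is monotone self-bounding. This covers sums, maximum-weight matchings and packing programs with random profits.
Non-negative monotone submodular or fractionally subadditive functions of independent indicators, with increments at most one, are further examples~\cite{Vondrak}.

For integers $0\le i<n$ and for $0<\delta<n-i$, put
\begin{align*}
L_{n,i}(\delta):=\P(B\le i),
\end{align*}
where $B\sim\mathrm{binomial}(n,p)$ and $p$ is the unique solution of $\E(B-i)_+=\delta$.
For all other integers $i$ and all other $\delta>0$, put $L_{n,i}(\delta):=0$.
Let $N_\mu$ denote a Poisson random variable with mean $\mu$.

\begin{theorem}\label{main}
Let $Z$ be a monotone self-bounding function of $n$ independent random variables, with $\E Z=\lambda>0$, and let $r\ge0$ be an integer.
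If $r<\lambda$ then
\begin{align}
\label{lower}
\P(Z\le r)\le\max_{0\le i\le r}L_{n,i}(\lambda-r)\le\P(N_\alpha\le r),
\end{align}
where $\E\max\{N_\alpha,r\}=\lambda$. If $r>\lambda$ then
\begin{align}
\label{upper}
\P(Z\ge r)\le\max_{n-r\le i<n}L_{n,i}(r-\lambda)\le\P(N_\beta\ge r),
\end{align}
where $\E\min\{N_\beta,r\}=\lambda$.
In each case the first bound is attained for all $n,\lambda,r$, and the second is the smallest bound that does not depend on $n$.
\end{theorem}

The standard estimate for either probability is that of Boucheron, Lugosi and Massart~\cite{BLM}, namely
\begin{align}
\label{blm}
e^{r-\lambda}(\lambda/r)^r .
\end{align}
It has the right exponent among bounds that do not depend on $n$, but like any Chernoff bound it loses a factor in front of the exponential.
As an illustration, for $r=1$ Theorem~\ref{main} gives
\begin{align*}
\P(Z\le1)\le(1+\alpha)e^{-\alpha}\quad\text{where}\quad\alpha+e^{-\alpha}=\lambda .
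\end{align*}
At $\lambda=5$ this is about $0.0407$, while~(\ref{blm}) is about $0.0916$.
Dance's bound $\max\{1+\lambda,e\}e^{-\lambda}$, which applies only to sums, is about $0.0404$.

Unlike Theorem~\ref{main}, the bound~(\ref{blm}) does not require monotonicity, and we do not know whether that assumption can be dropped in general.
It can be dropped when only bounded differences are assumed. This leads to Corollary~\ref{mcd}, the optimal form of McDiarmid's inequality.
A non-integer threshold $x$ can be handled by adding $\lceil x\rceil-x$ to $Z$, although we do not claim that Theorem~\ref{main} is then optimal.

To see that the bounds are attained, let $B$ be a sum of $n$ independent Bernoulli variables with the same parameter.
The random variables
\begin{align}
\label{extremal}
r+(B-i)_+\quad(0\le i\le r)\qquad\text{and}\qquad r-(n-B-i)_+\quad(n-r\le i<n)
\end{align}
are monotone self-bounding.
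When the parameter is chosen to make the mean $\lambda$, they realize each non-zero term in the maxima of~(\ref{lower}) and~(\ref{upper}).
The choices $i=r$ and $i=n-r$ give $\max\{B,r\}$ and $\min\{B,r\}$, which yield the two Poisson bounds as $n\to\infty$.
The other choices shift $B$ by a constant, as happens in the second term of Dance's bound.

\section{Proof of Theorem~\ref{main}}
Following the plan of~\cite{Dance}, we pass through four families of random variables.
Family $\mathcal{Z}_n$ consists of the random variables in Theorem~\ref{main}.
Family $\mathcal{T}_n$ consists of the $T=f(X_1,\dots,X_n)$ in which the $X_i$ are independent Bernoulli variables with parameters $p_i\in(0,1)$ and $f:\{0,1\}^n\to[0,\infty)$ satisfies
\begin{align}
\label{lip}
0\le c_i(x)&\le1\quad\text{for all $i$},\\
\label{budget}
\textstyle\sum_i c_i(x)&\le f(x).
\end{align}
Here $c_i(x)$ is the amount by which $f(x)$ falls when $x_i$ is set to $0$. Fixing a coordinate preserves both conditions.
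Family $\mathcal{W}_n$ consists of the sums of a non-negative integer and $n$ independent Bernoulli variables with parameters in $[0,1]$.
Family $\mathcal{R}_n$ is the part of $\mathcal{W}_n$ in which these parameters are equal.

Lemmas~\ref{ZT} and~\ref{WR}, which give the first and last reductions, use standard arguments.
The main work is Lemma~\ref{TW}, which replaces a nonlinear function by a sum and rests on Lemmas~\ref{tests}--\ref{small}.
We begin with a two-point reduction of the kind in~\cite{Mulholland,Dance}.

\begin{lemma}\label{ZT}
For any $Z\in\mathcal{Z}_n$ and any interval $J$, there is a $T\in\mathcal{T}_n$ with $\E T=\E Z$ and $\P(T\in J)\ge\P(Z\in J)$.
\end{lemma}

\begin{proof}
Fix $i$ and consider the bounded map $x\mapsto(\E[Z\mid X_i=x],\P(Z\in J\mid X_i=x))$, defined by integrating out the other variables.
Its mean lies in the convex hull of its range, and hence in a triangle with vertices in that range.
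Moving upwards to an edge of the triangle gives a law for $X_i$ on at most two points, with the same $\E Z$ and no smaller $\P(Z\in J)$.
Do this for each $i$ in turn, labelling the smaller point $0$ and the larger point $1$.
If some $X_i$ becomes constant, replace it by a fair coin that $f$ ignores.
Since $0\le c_i\le f-f_i$, conditions~(\ref{lip}) and~(\ref{budget}) hold.
\end{proof}

We study $T$ through a pair of test functions.
Fix an integer $k\ge1$ and $m\in\{-\infty,0,1,\dots,k-1\}$, and define
\begin{align*}
\psi(y)&:=(k-\max\{y,m\})_+,\\
\chi(y)&:=(k+1-\max\{y,m\})_+-\I{y\le m},\\
\sigma(y)&:=k\chi(y)-(k+1)\psi(y)+(k-m)\I{y\le m},
\end{align*}
omitting the indicator terms if $m=-\infty$.
We write $\psi_k,\chi_k$ when $k$ varies.
Note that $\chi(y)\ge\psi(y-1)$, with equality at integers.
We shall twice use the following fact: for an integer $j\ge0$ and reals $0\le b\le\gamma$ and $0\le g_i\le\gamma$,
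\begin{align}
\label{count}
\sum_i g_i\le j\gamma+b\quad\Longrightarrow\quad\sum_i(g_i-b)_+\le j(\gamma-b).
\end{align}
This is clear if at most $j$ of the $g_i$ exceed $b$. Otherwise the last sum is at most $j\gamma+b-(j+1)b$.

\begin{lemma}\label{tests}
(a) If $0\le c_i\le1$ and $\sum_ic_i\le y$, then $\sum_i(\psi(y-c_i)-\psi(y))\le\sigma(y)$.
For integers $y\ge0$ we have $\sigma(y)=y(\psi(y-1)-\psi(y))$.

(b) Let $0\le m<K$ be integers, let $T$ be a random variable, and let $W$ be integer-valued with $\P(T\le m)\ge\P(W\le m)>0$. Suppose that for $m<k<K$,
\begin{align*}
\E\psi_k(T)\ge\E\psi_k(W)>0\quad\Longrightarrow\quad\E\chi_k(T)\ge\E\chi_k(W).
\end{align*}
Then $\E\psi_K(T)\ge\E\psi_K(W)$.
\end{lemma}

\begin{proof}
(a) If $y\le m$ or $y\ge k+1$, both sides of the inequality vanish.
If $m<y\le k$, then $\sigma(y)=y$ and the sum is at most $\sum_ic_i$.
If $y=k+b$ with $0<b<1$, then $\sigma(y)=k(1-b)$ and the sum is $\sum_i(c_i-b)_+$, so~(\ref{count}) applies.
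These values of $\sigma$ also give the identity at integers.

(b) We have $\psi_{m+1}(y)\ge\I{y\le m}$ with equality at integers, and $\psi_{k+1}(y)=\chi_k(y)+\I{y\le m}$. Also $\E\psi_k(W)\ge\P(W\le m)>0$. The claim follows by induction on $k$.
\end{proof}

Let $0<t\le1$. A \emph{$t$-curve} is a pair of non-increasing functions $U,V:\mathbb{R}\to[0,\infty)$, affine between consecutive integers, such that
\begin{align}
\label{step}
V(\zeta+1)&=(1-t)V(\zeta)+tU(\zeta)&&\text{for all real $\zeta$},\\
\label{concave}
d_je_{j'}&\ge e_jd_{j'}&&\text{for all integers $j\le j'$},
\end{align}
where $d_j:=U(j)-U(j+1)$ and $e_j:=V(j)-V(j+1)$.
Condition~(\ref{concave}) says that the non-zero edges $(d_j,e_j)$ have slopes that are non-decreasing in $j$, so $(U,V)$ traces a concave polygon.
A point $(u,v)$ lies \emph{above} the curve if $v\ge V(\zeta)$ whenever $u\ge U(\zeta)>0$.

For $\zeta=j+\theta$ with $j\in\mathbb{Z}_+$ and $0\le\theta<1$, let $B_\zeta$ be the sum of independent $\mathrm{binomial}(j,t)$ and $\mathrm{Bernoulli}(\theta t)$ variables, taken independent of the $X_i$. Its law is the mixture of those of $B_j$ and $B_{j+1}$ with weights $1-\theta$ and $\theta$.
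For $\zeta<0$ put $B_\zeta:=t\zeta$.
Define $\Gamma_t=(U_t,V_t)$ by
\begin{align*}
U_t(\zeta):=\E\psi(B_\zeta),\qquad V_t(\zeta):=\E\psi(B_\zeta-1).
\end{align*}
Thus $V_t(\zeta)=\E\chi(B_\zeta)$ for $\zeta\ge0$.

\begin{lemma}\label{curve}
The pair $\Gamma_t$ is a $t$-curve. If $t<1$, then $U_t$ decreases strictly to $0$ on $(m,\infty)$, and $V_t=\Psi_t\circ U_t$ for a concave non-decreasing function $\Psi_t$.
\end{lemma}

\begin{proof}
It suffices to check~(\ref{step}) at integers $j$. For $j\ge0$, condition on the last trial in $B_{j+1}$. For $j<0$, use the fact that $\psi$ is affine on $(-\infty,0]$.

For $j<0$ the edge $(d_j,e_j)$ is zero if $m\ge0$, and equals $(t,t)=(d_0,e_0)$ if $m=-\infty$.
For $j\ge0$ put $w(y):=\P(m+y\le B_j\le k-1+y)$. This is a convolution of log-concave sequences, so it is log-concave on $\mathbb{Z}$. We have
\begin{align*}
(d_j,e_j)&=t\,(w(0),w(1)),\\
(d_{j+1},e_{j+1})&=(1-t)(d_j,e_j)+t^2(w(-1),w(0)),
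\end{align*}
so $d_je_{j+1}-e_jd_{j+1}=t^3(w(0)^2-w(-1)w(1))\ge0$.
If $t<1$, then $d_j>0$ for $j\ge m$ and all other edges vanish. If $t=1$, the non-zero edges are those with $m\le j\le k$.
In both cases the non-zero edges are consecutive, which gives~(\ref{concave}) and the remaining claims.
\end{proof}

The next lemma is the only place where~(\ref{budget}) is used.
We raise the smallest parameters together until $T$ becomes deterministic, and show that a violation of the lemma would persist throughout.
Semigroup and maximum principle arguments in this spirit are familiar in Gaussian isoperimetry~\cite{Bakry,Borell}.

\begin{lemma}\label{large}
Let $0<t<1$, and let $T\in\mathcal{T}_n$ have $p_i\ge t$ for all $i$. Then $(\E\psi(T),\E\chi(T))$ lies above $\Gamma_t$.
\end{lemma}

\begin{proof}
Fix $m$ and use induction on $n+k$, for all $t$ at once, allowing $n=0$. The argument below also covers the smallest cases, in which it makes no use of the induction hypothesis.

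For $t\le\tau<1$, let $u(\tau)$ and $v(\tau)$ be the expectations of $\psi(T)$ and $\chi(T)$ when each $p_i$ is replaced by $\max\{p_i,\tau\}$.
We may assume that $u(t)>0$, in which case $u(\tau)>0$ for all $\tau$. We must show that $\Delta(t)\ge0$, where
\begin{align*}
\Delta(\tau):=v(\tau)-\Psi_\tau(u(\tau)).
\end{align*}
The function $\Psi_\tau$ is the minimum of the lines through its edges. Their coefficients are smooth in $\tau$, and on a compact subinterval of $[t,1)$ only finitely many lines are needed to evaluate $\Psi_\tau(u(\tau))$. So $\Delta$ is locally Lipschitz, and it suffices to prove that
\begin{align}
\label{end}
&\liminf_{\tau\to1}\Delta(\tau)\ge0,\\
\label{flow}
&\Delta'(\tau)\le0\quad\text{for almost every $\tau$ with $\Delta(\tau)<0$}.
\end{align}
Indeed, if $\Delta(t)<0$ then~(\ref{flow}) forces $\Delta\le\Delta(t)$ on $[t,1)$, contrary to~(\ref{end}).

\emph{Proof of~(\ref{end}).}
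Put $z:=f(1,\dots,1)$, so that $v(\tau)\to\chi(z)\ge\psi(z-1)$.
If $z\le m$ we are done, because $\Psi_\tau\le k-m=\psi(z-1)$.
Otherwise, we claim that if $\zeta$ is less than $\min\{z,k+1\}$ and close to it, then $u(\tau)\le U_\tau(\zeta)$ for $\tau$ near $1$.
If $z\le k$, this holds because $u(\tau)\to\psi(z)$ and $U_\tau(\zeta)\to\psi(\zeta)>\psi(z)$.
If $z>k$, take $\zeta>k$. Counting the outcomes with exactly one zero and using Lemma~\ref{tests}(a), we get
\begin{align*}
u(\tau)&\le k(k+1-z)_+(1-\tau)+O((1-\tau)^2),\\
U_\tau(\zeta)&\ge(k+1-\zeta)U_\tau(k)\ge k(k+1-\zeta)(1-\tau)\tau^{k-1},
\end{align*}
which proves the claim.
Hence $\limsup\Psi_\tau(u(\tau))\le\lim V_\tau(\zeta)=\psi(\zeta-1)$. Letting $\zeta$ increase to $\min\{z,k+1\}$ gives~(\ref{end}).

\emph{Proof of~(\ref{flow}).}
Fix $\tau>t$, different from every $p_i$, at which $\Delta$ is negative and differentiable.
From now on all laws, curves and edges are taken at this $\tau$, which we drop from the notation.
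Write $u=U(\zeta)$, where $\zeta=j+\theta$ for an integer $j\ge\max\{m,0\}$ and $0\le\theta<1$. Then $v<V(\zeta)$. Put
\begin{align*}
\rho:=e_j/d_j,\qquad b:=\theta d_j,\qquad\gamma:=U(\zeta-1)-U(\zeta)=b+(1-\theta)d_{j-1}.
\end{align*}
The only possible corner of $\Psi$ inside $[u,u+\gamma]$ is at $u+b$. So for some $\kappa\ge0$,
\begin{align}
\label{corner}
\Psi(u+g)=\Psi(u)+\rho g-\kappa(g-b)_+\qquad\text{for }0\le g\le\gamma .
\end{align}
Taking $g=\gamma$ shows that $\kappa(\gamma-b)=(1-\theta)(\rho d_{j-1}-e_{j-1})$.

Let $I:=\{i:p_i<\tau\}$. Let $u_i,v_i$ be the expectations of $\psi(T),\chi(T)$ given $X_i=0$, and put $g_i:=u_i-u\ge0$.
By induction, $v_i\ge\Psi(u_i)$.
We need two bounds on the $g_i$.

First, $g_i\le\gamma$ for $i\in I$. By~(\ref{lip}) and $\chi(y)\ge\psi(y-1)$, we have $\E[\chi(T)\mid X_i=1]\ge u_i$, so that
\begin{align}
\label{onestep}
v\ge(1-\tau)v_i+\tau u_i .
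\end{align}
If $u_i\ge U(\zeta-1)$, then $v_i\ge V(\zeta-1)$, and~(\ref{step}) would give $v\ge V(\zeta)$, which is false.

Second, $\sum_{i\in I}g_i\le j\gamma+b$. To see this we first check that
\begin{align}
\label{atom}
\P(T\le m)\le\P(B_\zeta\le m).
\end{align}
If not, then $0\le m<\zeta$, and $\P(T\le m)\ge\P(B_{\zeta'}\le m)>0$ for some $\zeta'\in(m,\zeta)$.
The present lemma for smaller $k$, together with Lemma~\ref{tests}(b), then gives $u\ge U(\zeta')>U(\zeta)$, a contradiction.
Now $\E\sigma(T)\le\E\sigma(B_\zeta)$ by~(\ref{atom}), $u=U(\zeta)$ and $v<V(\zeta)$.
The identity in Lemma~\ref{tests}(a) gives $\E\sigma(B_l)=l\,d_{l-1}$ for integers $l\ge0$. So by the inequality in that lemma,
\begin{align*}
\sum_{i\in I}g_i\le\E\sigma(T)\le(1-\theta)jd_{j-1}+\theta(j+1)d_j=j\gamma+b .
\end{align*}

It remains to differentiate. Let $\rho(s)$ be the slope of the $j$th edge of $\Gamma_s$. By concavity,
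\begin{align*}
\Delta(s)\ge v(s)-V_s(\zeta)-\rho(s)\bigl(u(s)-U_s(\zeta)\bigr),
\end{align*}
with equality at $s=\tau$, so the two sides have the same derivative there.
Expectations are affine in each Bernoulli parameter, so
\begin{align*}
-\tau u'=\sum_{i\in I}(u_i-u),\qquad
-\tau\,\partial_\tau U_\tau(\zeta)=(1-\theta)jd_{j-1}+\theta(j+1)d_j,
\end{align*}
and likewise with $v,V,e$ in place of $u,U,d$. Since $u=U(\zeta)$ and $e_j=\rho d_j$, it follows that
\begin{align*}
-\tau\Delta'&=\sum_{i\in I}(v_i-v-\rho g_i)+j\kappa(\gamma-b)\\
&\ge\kappa\Bigl(j(\gamma-b)-\sum_{i\in I}(g_i-b)_+\Bigr)\ge0 .
\end{align*}
The first inequality uses $v_i\ge\Psi(u+g_i)$, $v<\Psi(u)$ and~(\ref{corner}). The second is~(\ref{count}).
\end{proof}

Next we include coordinates whose parameters are smaller than $t$.
Given $p_1,\dots,p_l\in(0,t]$, define $\Gamma_t^l$ recursively by $\Gamma_t^0:=\Gamma_t$ and
\begin{align*}
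\Gamma_t^i(\zeta):=\Bigl(1-\frac{p_i}{t}\Bigr)\Gamma_t^{i-1}(\zeta)+\frac{p_i}{t}\,\Gamma_t^{i-1}(\zeta+1).
\end{align*}
These are $t$-curves, since~(\ref{step}) is linear and~(\ref{concave}) is bilinear in the edges.
A $\mathrm{Bernoulli}(t)$ trial that is performed with probability $p_i/t$ is a $\mathrm{Bernoulli}(p_i)$ trial. So with $S_l:=X_1+\dots+X_l$,
\begin{align}
\label{model}
\Gamma_t^l(\zeta)=\bigl(\E\psi(S_l+B_\zeta),\ \E\chi(S_l+B_\zeta)\bigr)\qquad\text{for }\zeta\ge0 .
\end{align}
The case $t=1$ of the following lemma is close to the isoperimetric inequality of Bollob\'as and Leader~\cite{Bollobas} for down-sets in the weighted cube.

\begin{lemma}\label{small}
Let $T=f(X_1,\dots,X_n)$, where the $X_i$ are independent $\mathrm{Bernoulli}(p_i)$ variables, $f$ satisfies~(\ref{lip}), and $0<p_1,\dots,p_l\le t\le1$.
Suppose that $(\E\psi(T),\E\chi(T))$ lies above $\Gamma_t$ for all $2^l$ ways of replacing each of $p_1,\dots,p_l$ by $0$ or $t$.
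Then for the original parameters it lies above $\Gamma_t^l$.
\end{lemma}

\begin{proof}
We use induction on $l$, the case $l=0$ being the hypothesis.
Let $(u,v)$ be the point in question, and let $(u^0,v^0)$ and $(u^1,v^1)$ be the points obtained on replacing $p_l$ by $0$ and by $t$.
By induction, both lie above $(U,V):=\Gamma_t^{l-1}$.
With $q:=p_l/t$ we have $(u,v)=(1-q)(u^0,v^0)+q(u^1,v^1)$ and $u^1\le u^0$. As in~(\ref{onestep}), $v^1\ge(1-t)v^0+tu^0$.

Suppose that $u\ge(1-q)U(\zeta)+qU(\zeta+1)>0$. We must show that
\begin{align}
\label{goal}
v\ge(1-q)V(\zeta)+qV(\zeta+1).
\end{align}
If $u^0\ge U(\zeta)$, then $v^0\ge V(\zeta)$, and $v^1\ge V(\zeta+1)$ by~(\ref{step}). This gives~(\ref{goal}).

Otherwise $U(\zeta+1)\le u^1\le u^0<U(\zeta)$ and $u^1>0$.
Let $\ell$ be the non-decreasing affine function whose graph joins the points of $(U,V)$ with parameters $\zeta$ and $\zeta+1$.
The curve is concave, so $v^0\ge\ell(u^0)$ and $v^1\ge\ell(u^1)$. Hence $v\ge\ell(u)$, which again gives~(\ref{goal}).
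\end{proof}

\begin{lemma}\label{TW}
Let $T\in\mathcal{T}_n$ with $n\ge1$, let $r\ge0$ be an integer, and let $0<a<1$.

(a) If $\P(T\le r)=a$, there is a $W\in\mathcal{W}_n$ with $\P(W\le r)=a$ and
\begin{align*}
\E(T-r)_+\le\E(W-r)_+ .
\end{align*}

(b) If $\P(T<r+1)=a$, there is a $W\in\mathcal{W}_n$ with $\P(W\le r)=a$ and
\begin{align*}
\E(r+1-T)_+\le\E(r+1-W)_+ .
\end{align*}
\end{lemma}

\begin{proof}
Order the coordinates so that $p_1\le\dots\le p_n$. We first choose $l$ and $t$.

If $\P(S_n\le r)\le a$, choose $l<n$ with $\P(S_l\le r)>a\ge\P(S_{l+1}\le r)$, and put $t:=p_{l+1}$.
The hypothesis of Lemma~\ref{small} holds by Lemma~\ref{large}, applied after deleting the coordinates whose parameter has become $0$.

If $\P(S_n\le r)>a$, put $l:=n-1$ and $t:=1$. Replace $T$ by $\lceil T\rceil$ in part~(a) and by $\lfloor T\rfloor$ in part~(b).
This preserves $a$ and~(\ref{lip}), and it cannot decrease the expectation to be bounded.
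Given $X_1,\dots,X_{n-1}$, the new $T$ is supported on two consecutive integers, so the conditional expectation of $(\psi(T),\chi(T))$ is a point of $\Gamma_1$.
Every point of $\Gamma_1$ lies above $\Gamma_1$, because $V_1=\min\{U_1+1,k-m\}$ wherever $U_1>0$.
So the hypothesis of Lemma~\ref{small} holds in this case too.

In both cases, $(\E\psi(T),\E\chi(T))$ lies above $\Gamma_t^l$ for every choice of $k$ and $m$.
Also $\P(S_l\le r)>a$, and there is a least $\zeta>0$ for which
\begin{align*}
W:=S_l+B_\zeta\quad\text{satisfies}\quad\P(W\le r)=a .
\end{align*}
In the first case $\zeta\le1$, so $B_\zeta$ is a Bernoulli variable. In the second, $B_\zeta$ is an integer plus a Bernoulli variable. Hence $W\in\mathcal{W}_n$.

(a) Take $m=r$. By~(\ref{model}) and Lemma~\ref{tests}(b), $\E\psi_K(T)\ge\E\psi_K(W)$ for all $K>r$.
For large $K$ we have $\psi_K(y)=K-r-(y-r)_+$ on the ranges of $T$ and $W$, which proves the claim.

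(b) Put $u:=\E(r-T)_+$ and $v:=\E(r+1-T)_+$. Then
\begin{align*}
v-u\le a=\E(r+1-W)_+-\E(r-W)_+ ,
\end{align*}
so it suffices to show that $u\le\E(r-W)_+$. For $r=0$ both sides vanish.
For $r\ge1$, take $k=r$, $m=-\infty$ and $(U,V):=\Gamma_t^l$.
If $u>U(\zeta)$, then $u=U(\zeta')$ for some $\zeta'<\zeta$, so $v-u\ge V(\zeta')-U(\zeta')$.
Since $m=-\infty$, every edge has $e_j\ge d_j$, so $V-U$ is non-increasing.
By the minimality of $\zeta$ we get $V(\zeta')-U(\zeta')>a$, a contradiction.
\end{proof}

The last reduction is a crossing argument for log-concave likelihood ratios, as in~\cite{Whitt}.

\begin{lemma}\label{WR}
Let $W\in\mathcal{W}_n$ and let $r$ be an integer with $a:=\P(W\le r)\in(0,1)$.
There are an $R\in\mathcal{R}_n$ and a Poisson variable $N$ with $\P(R\le r)=\P(N\le r)=a$ and
\begin{gather*}
\E(W-r)_+\le\E(R-r)_+\le\E(N-r)_+,\\
\E(r+1-W)_+\le\E(r+1-R)_+\le\E(r+1-N)_+ .
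\end{gather*}
\end{lemma}

\begin{proof}
Let $j$ be the integer shift in $W$, so that $0\le r-j<n$. Choose $R\sim j+\mathrm{binomial}(n,p)$ and $N$ with $\P(R\le r)=\P(N\le r)=a$.
By Newton's inequalities, $\P(W=y)/\P(R=y)$ is log-concave, without internal zeros, on the support of $R$.
So the set $J$ on which this ratio is at least $1$ is an interval.

Put $D(y):=\P(W\le y)-\P(R\le y)$. Its increments are non-negative on $J$ and negative on the rest of the support of $R$, and $D(\pm\infty)=0$.
Thus, on that support, $D<0$ to the left of $J$, and $D>0$ to the right of $J$ except at the top point.
As $D(r)=0$ and $0<a<1$, we have $r\in J$.
Therefore $D(y)\le0$ for $y\le r$ and $D(y)\ge0$ for $y\ge r$. Summing over these two ranges gives both comparisons of $W$ with $R$.

The same argument compares $R$ with $N$. Indeed, for some $c>0$ the ratio $\P(R=y)/\P(N=y)$ is proportional to
\begin{align*}
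\frac{y(y-1)\cdots(y-j+1)}{(n+j-y)!}\,c^y\qquad\text{for }j\le y\le n+j,
\end{align*}
which is log-concave, and it vanishes elsewhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Lemma~\ref{ZT} we may assume that $Z\in\mathcal{T}_n$.
We may also assume that the tail probability is positive. It is less than $1$, because the mean lies outside the tail.

Let $r<\lambda$. Lemmas~\ref{TW}(a) and~\ref{WR} give $R=j+B$ with $B\sim\mathrm{binomial}(n,p)$ such that, for $i:=r-j$,
\begin{align*}
\P(Z\le r)=\P(B\le i)\quad\text{and}\quad\lambda-r\le\E(Z-r)_+\le\E(B-i)_+ .
\end{align*}
Here $0\le i\le\min\{r,n-1\}$ and $0<p<1$. Lowering $p$ until $\E(B-i)_+=\lambda-r$ can only increase $\P(B\le i)$. So $\P(Z\le r)\le L_{n,i}(\lambda-r)$.

Let $r>\lambda$. Apply Lemmas~\ref{TW}(b) and~\ref{WR} with $r-1$ in place of $r$, and write $R=j+n-B$ with $B$ binomial. For $i:=j+n-r$ we get
\begin{align*}
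\P(Z\ge r)=\P(B\le i)\quad\text{and}\quad r-\lambda\le\E(r-Z)_+\le\E(B-i)_+ .
\end{align*}
Here $\max\{0,n-r\}\le i<n$, and as before $\P(Z\ge r)\le L_{n,i}(r-\lambda)$.

Using $N$ in place of $R$ in the same way shows that $\P(Z\le r)\le\P(N_\alpha\le r)$ when $r<\lambda$, and that $\P(Z\ge r)\le\P(N_\beta\ge r)$ when $r>\lambda$.
Applied to the examples~(\ref{extremal}), these bounds give the second inequalities in~(\ref{lower}) and~(\ref{upper}).
Optimality was shown in the Introduction.
\end{proof}

\section{Application}
McDiarmid's inequality~\cite{McDiarmid} bounds each of the probabilities below by $e^{-2\delta^2/n}$.
Bentkus~\cite{Bentkus07} replaced this by a constant multiple of a normal tail, and Rio~\cite{Rio} improved the exponent for large deviations.
The closest exact results we know are isoperimetric inequalities, for down-sets in the weighted cube~\cite{Bollobas} and for the vertex boundary in the continuous limit of Hamming graphs~\cite{Harper}.
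Theorem~\ref{main} determines the worst case for deviations from the mean, with no monotonicity or integrality assumption.

\begin{corollary}\label{mcd}
Let $Z=f(X_1,\dots,X_n)$, where the $X_i$ are independent with values in arbitrary measurable spaces, $f$ is measurable, and changing one argument changes $f$ by at most $1$.
Then for every $\delta>0$, each of $\P(Z\le\E Z-\delta)$ and $\P(Z\ge\E Z+\delta)$ is at most
\begin{align*}
\max_{0\le i<n}L_{n,i}(\delta).
\end{align*}
For either tail, this bound is attained for every $n$ and $\delta$.
\end{corollary}

\begin{proof}
Since we may replace $f$ by $-f$, it suffices to treat the lower tail.
Replace $X_1$ by a uniform variable on $(0,1)$, and replace $f$ by the conditional quantile function
\begin{align*}
\tilde f(s,x_2,\dots,x_n):=\inf\{y:\P(f(X_1,x_2,\dots,x_n)\le y)\ge s\}.
\end{align*}
This leaves the law of $Z$ unchanged. The function $\tilde f$ is measurable and non-decreasing in $s$, and it varies by at most $1$ as $s$ varies.
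Any inequality $f(\cdot,x)\le f(\cdot,x')+c$ passes to the quantile functions.
So bounded differences and any existing monotonicity in the other variables are preserved.
After treating each coordinate in turn, we may assume that $f$ is non-decreasing on $(0,1)^n$.

Now add a constant to $f$ so that $f\ge n$ and $r:=\E Z-\delta$ is an integer with $r\ge n$.
Then $\sum_i(f-f_i)\le n\le f$, so $Z$ is monotone self-bounding, and~(\ref{lower}) gives the bound.
Each non-zero term $L_{n,i}(\delta)$ is attained by $(B-i)_+$ for a suitable binomial $B$.
\end{proof}

\end{document}
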